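\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=2cm,left=2cm,right=2cm,bottom=3cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\At}{\mathcal{A}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Ws}{\mathcal{W}}
\newcommand{\Rs}{\mathcal{R}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\bv}{\mathbf{b}}
\newcommand{\gv}{\mathbf{g}}
\newcommand{\sv}{\mathbf{s}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\KL}{\mathrm{D}}
\newcommand{\MI}{\mathrm{I}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator*{\avg}{avg}
\newtheorem{Thm}{Theorem}[section]
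\newtheorem{Def}[Thm]{Definition}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\numberwithin{equation}{section}

\begin{document}

\title{Optimal Algebra-Valued Probes for Tensor Frobenius-Norm Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The norm of an implicit tensor can be estimated from its contractions with random probes, and quaternion Gaussian probes do this more accurately than real or complex ones. We determine the limits of this improvement. Let $d$ modes of a real tensor be contracted with probes over any finite-dimensional associative algebra, and let $r$ be the largest dimension of an irreducible complex representation of the algebra. Put $K_r=re^{-\psi(r)}$, where $\psi$ is the digamma function. Then $d+1$ nonadaptive probes estimate the squared Frobenius norm within a factor $K_r^{d+o(d)}$. Conversely, for every $K<K_r$ and every sufficiently large fixed mode size, a factor $K^d$ requires exponentially many probes. The lower bound allows adaptive probes, exact arithmetic, and arbitrary postprocessing, and it makes no conditioning assumption. Thus no subexponential quaternion algorithm improves on the exponential rate of one quaternion Gaussian probe, and no subexponential algorithm over a commutative algebra matches it. The same theorem gives the sharp threshold for tensor-train probes of every fixed rank. We also prove that $1+1/r$ is the optimal base for the variance of unbiased quadratic estimators. The main tool is a sharp fractional-moment bound for arbitrarily ill-conditioned spans of subexponentially many tensor trains.

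\medskip\noindent\textbf{Key words.} tensor Frobenius norm, quaternion Gaussian probe, tensor train, adaptive query complexity, fractional moment, relative entropy

\medskip\noindent\textbf{MSC (2020).} 15A69, 60B20, 65F35, 68Q17
\end{abstract}

\section{Introduction}\label{sec:intro}

Many tensors are available only through multilinear contractions. Residuals of low-rank approximations, streaming moment tensors, and high-order derivatives are three examples \cite{CSX26}. To certify that such a tensor is small, one contracts it with random probes and multiplies the result by a safety factor. For rank-one Gaussian probes, both this factor and the variance of a sample grow exponentially with the order.

Chen, Sun, and Xi \cite{CSX26} slowed this growth by changing the number system of the probes. With $d$ contracted modes, their real, complex, and quaternion Gaussian samples have worst-case relative variances
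\[
 3^d-1,\qquad 2^d-1,\qquad (3/2)^d-1 .
\]
They ask whether the quaternion gain is an effect of noncommutativity. For rank-one tensors, they explain it by the pooling of four real channels within each mode.

These results concern one estimator and three algebras. They lead to the following oracle question: given exact contractions with probes over an algebra $\B$, what is the best accuracy that \emph{any} method can reach with a modest number of probes, and which property of $\B$ determines it?

Real and complex rank-one probes are analyzed in \cite{BK21,MA26}. Matrix-valued probes amount to tensor-train (TT) test vectors. Gaussian TT vectors were introduced for dimension reduction by Rakhshan and Rabusseau \cite{RR20}, and their moments are studied in \cite{BKO26,CEMT26,CDF26}. The negative results in this literature concern specified random estimators. For general algorithms, Meyer, Swartworth, and Woodruff \cite{MSW25} proved exponential lower bounds for rank-one queries by planting a random rank-one tensor in Gaussian noise. Their bounds assume that the matrix of queries is well conditioned. The hierarchy $\R,\C,\HH$ appeared earlier in Barvinok's estimators for permanents and mixed discriminants \cite{Bar99}, and Clifford algebras were used for permanents in \cite{CRS03}.

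We show that one integer governs the answer. Let $r=r(\B)$ be the largest dimension of an irreducible complex representation of $\B$, and put
\begin{equation}\label{eq:Kr}
 K_r:=r\,e^{-\psi(r)}=1+\frac1{2r}+O(r^{-2}),\qquad \psi=\Gamma'/\Gamma .
\end{equation}
The sequence $K_r$ decreases strictly to $1$. The values $1/K_1\approx0.56$ and $1/K_2\approx0.76$ are Barvinok's complex and quaternion constants.
\begin{center}
\begin{tabular}{lccc}
\hline
probe algebra & $r$ & optimal accuracy base & optimal variance base\\
\hline
$\R$, $\C$, any commutative algebra & $1$ & $1.7810\ldots$ & $2$\\
$\HH$, $M_2(\R)$, $M_2(\C)$ & $2$ & $1.3104\ldots$ & $3/2$\\
$M_r(\R)$, $M_r(\C)$ (TT rank $r$) & $r$ & $K_r$ & $1+1/r$\\
\hline
\end{tabular}
\end{center}
The table refers to large mode size $n$, and its last column to quadratic estimators. In detail, we prove the following.
\begin{enumerate}
\item \textit{A sharp accuracy threshold for adaptive algorithms.}
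If $K>K_r$, then $d+1$ nonadaptive probes estimate the squared norm within a factor $K^d$. If $K<K_r/K_n$, every adaptive algorithm with this accuracy needs $e^{\Omega(d)}$ probes (Theorem~\ref{thm:main}). Since $K_n\to1$, the query complexity jumps from linear to exponential exactly at $K_r$.

\item \textit{Necessity of noncommutativity.}
For every $n\ge2$, one quaternion probe achieves the factor $(4/3)^d$, whereas every commutative algebra requires exponentially many adaptive probes. Similarly, for large $n$, one probe over $M_{r+1}(\C)$ outperforms all subexponential algorithms using tensor trains of rank $r$ (Corollary~\ref{cor:hierarchy}).

\item \textit{Optimal variance.}
The best base for unbiased quadratic estimators is $1+1/r$, even with correlated probes and cross terms (Theorems~\ref{thm:upper} and~\ref{thm:variance}). The bases $2$ and $3/2$ of \cite{CSX26} are therefore optimal. The real base $3$ can be lowered to $2$.

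\item \textit{Moments of ill-conditioned spans.}
Take the span of subexponentially many products of subspaces drawn from any projective algebraic family. Against a random product vector, every unit vector of this span obeys the same fractional-moment bound as a single product, up to a subexponential factor (Theorem~\ref{thm:span}).
\end{enumerate}

The last result addresses the main difficulty. An algorithm can form arbitrary linear combinations of its responses, and cancellation can produce tensors that resemble none of its probes. This has real consequences: it is how $d+1$ real probes simulate a complex one. A sharp lower bound must show that cancellation cannot simulate even a slightly better algebra.

Section~\ref{sec:estimator} defines the model and proves the upper bounds. Section~\ref{sec:variance} treats quadratic estimators. Section~\ref{sec:span} proves the moment bound for spans, and Section~\ref{sec:adaptive} derives the threshold from it. Section~\ref{sec:conclusion} lists what remains open.

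\section{Algebra-based Gaussian estimator}\label{sec:estimator}

Throughout, $\B$ is a nonzero finite-dimensional associative real algebra with unit. Logarithms are natural, $P_V$ is the orthogonal projection onto $V$, and $[m]=\{1,\dots,m\}$.

\begin{Def}[Degree]
The degree $r(\B)$ is the largest dimension of a simple module over $\B\otimes_\R\C$.
\end{Def}

Commutative algebras have degree $1$. The quaternions have degree $2$, because $\HH\otimes\C\cong M_2(\C)$.

Let $\At\in\R^{n_0\times n\times\cdots\times n}$ have one free mode and $d$ contracted modes. Our $d$ is the number $d-1$ of \cite{CSX26}. A \emph{probe} is a tuple $\xv_1,\dots,\xv_d\in\B^n$, and the oracle returns the exact value of
\begin{equation}\label{eq:oracle}
 \At(\xv_1,\dots,\xv_d):=\Big(\sum_{i_1,\dots,i_d}a_{i_0i_1\dots i_d}\;x_{1,i_1}x_{2,i_2}\cdots x_{d,i_d}\Big)_{i_0\in[n_0]}\in\B^{n_0}.
\end{equation}
An algorithm may be randomized, and each probe may be any measurable function of earlier responses. Its cost is the worst-case number of probes.

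\begin{Def}[Accuracy]
An algorithm has accuracy $F\ge1$ if, for every $\At$, its output $\widehat Y$ satisfies $\|\At\|_F^2\le\widehat Y\le F\|\At\|_F^2$ with probability at least $2/3$.
\end{Def}

Let $G_r$ be a Gamma variable with shape $r$ and mean $1$. For $p>-r$, set
\begin{equation}\label{eq:rho}
 \varrho_r(p):=\E G_r^p=\frac{\Gamma(r+p)}{r^p\,\Gamma(r)} .
\end{equation}
Then $\varrho_r(2)=1+1/r$ and $(\log\varrho_r)'(0)=-\log K_r$.

The \emph{Gaussian sample of degree $r$} uses independent matrices $x_{j,i}\in M_r(\C)$ with independent centered complex Gaussian entries of variance $1/r$. Its value $Y$ is the sum of the squared norms of the first rows of the $n_0$ matrices in \eqref{eq:oracle}. The next bound follows the usual mode-by-mode argument; compare \cite{Bar99,BKO26,CSX26}.

\begin{Prop}[Gaussian moments]\label{prop:gauss}
Let $\At\ne0$. Then $\E Y=\|\At\|_F^2$, and
\[
 \E Y^p\le\varrho_r(p)^d\,\|\At\|_F^{2p}\qquad\text{for }p\ge1\text{ and for }-r<p<0 .
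\]
The same statements hold with $r=2$ for the quaternion Gaussian sample of \cite{CSX26}, which is the squared norm of the response to independent standard quaternion Gaussian vectors.
\end{Prop}
\begin{proof}
Start with the row $e_1^T$ and contract modes $1,\dots,j$. This gives an array of rows in $\C^r$, indexed by $(i_0,i_{j+1},\dots,i_d)$. Let $Y_j$ be its squared norm, so that $Y_0=\|\At\|_F^2$ and $Y_d=Y$.

Each row at step $j$ has the form $\sum_iy_ix_{j,i}$, and each row $y_i$ of step $j-1$ occurs in exactly one such sum. Conditionally on the past, the squared norm of this sum has the law of $G_r\sum_i\|y_i\|^2$. Hence $Y_j/Y_{j-1}$ is a convex combination of possibly dependent copies of $G_r$. Its conditional mean is $1$. By convexity of $t\mapsto t^p$, its conditional $p$th moment is at most $\varrho_r(p)$.

For quaternions, start with $1\in\HH$. The variable $|\sum_iy_ix_{j,i}|^2$ has the law of $G_2\sum_i|y_i|^2$, and the argument is unchanged.
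\end{proof}

Every algebra of degree $r$ can produce this sample. We use polynomial interpolation, a classical device in tensor complexity \cite{Bin80}.

\begin{Lem}[Simulation by interpolation]\label{lem:interp}
If $r(\B)=r$, the response to any probe over $M_r(\C)$ is a real-linear function of the responses to $d+1$ nonadaptive probes over $\B$.
\end{Lem}
\begin{proof}
By Burnside's theorem, there is a surjective homomorphism $\pi:\B\otimes\C\to M_r(\C)$. Write the given probe entrywise as $\pi(\mathbf y_j+\mathrm i\mathbf z_j)$, where $\mathbf y_j,\mathbf z_j\in\B^n$ and $\mathrm i$ is the central imaginary unit of $\B\otimes\C$. The function
\[
 f(t)=\At(\mathbf y_1+t\mathbf z_1,\dots,\mathbf y_d+t\mathbf z_d)
\]
is a polynomial of degree at most $d$ with coefficients in $\B^{n_0}$. Its values at $d+1$ real points determine it, and the required response is $\pi(f(\mathrm i))$.
\end{proof}

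In particular, $d+1$ real rank-one queries simulate a complex one. The direct simulation discussed in \cite{MA26,MSW25} uses up to $2^d$.

\begin{Thm}[Upper bounds]\label{thm:upper}
Let $r(\B)=r$. For all mode sizes, $d+1$ nonadaptive probes over $\B$ give an unbiased sample with relative variance at most $(1+1/r)^d-1$, and an algorithm with accuracy $10\,e^{6\sqrt d}K_r^d$. For $\B=\HH$ or $\B=M_r(\C)$, one probe suffices.
\end{Thm}
\begin{proof}
Compute $Y$ by Lemma~\ref{lem:interp}, or directly in the last two cases. The variance bound is Proposition~\ref{prop:gauss} with $p=2$.

For the accuracy, output $e^{6\sqrt d}K_r^dY$. We may assume $\|\At\|_F=1$. Put $s=1/(2\sqrt d)$. Since $\psi'\le\pi^2/2<5$ on $[1/2,\infty)$, Taylor's formula gives $\log\varrho_r(-s)\le s\log K_r+5s^2/2$. Markov's inequality, applied to $Y^{-s}$ and to $Y$, yields
\[
 \Prob\{Y<e^{-6\sqrt d}K_r^{-d}\}\le e^{5/8-3}<\tfrac1{10},\qquad \Prob\{Y>10\}\le\tfrac1{10}.\qedhere
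\]
\end{proof}

For the lower bounds, we pass from algebras to tensor trains. Let $\TT_r\subset(\C^n)^{\otimes d}$ consist of the tensors with entries $y^TX_{1,i_1}\cdots X_{d,i_d}z$, where $y,z\in\C^r$ and $X_{j,i}\in M_r(\C)$. Equivalently, every unfolding that separates modes $1,\dots,j$ from the others has rank at most $r$ \cite{Ose11}.

It will suffice to consider tensors whose only nonzero slice is $\av=(a_{1i_1\dots i_d})\in(\R^n)^{\otimes d}$. A probe then reveals the real numbers $\langle\vv_\phi,\av\rangle$, where $\phi$ runs over a basis of the dual of $\B$ and $\vv_\phi$ has entries $\phi(x_{1,i_1}\cdots x_{d,i_d})$.

\begin{Lem}[Reduction to tensor trains]\label{lem:reduce}
Let $r(\B)=r$ and $s=\dim\B$. The tensors $\vv_\phi$ of one probe lie in the span of at most $N_\B:=s(d+2)^s$ elements of $\TT_r$. For $\B=\HH$, one may take $N_\HH=4$.
\end{Lem}
\begin{proof}
A composition series puts the regular representation of $\B\otimes\C$ in block triangular form. There are at most $s$ diagonal blocks, each of size at most $r$. An entry of $\vv_\phi$ is a product of $d$ such matrices, placed between a fixed row and a fixed column. Expand it according to the $d+1$ block indices. Only monotone index sequences contribute. There are at most $(d+2)^s$ of them, and each gives an element of $\TT_r$. For $\HH\subset M_2(\C)$, use the four entries of the matrix product.
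\end{proof}

Below, $\gv=g_1\otimes\cdots\otimes g_d$ denotes a product of independent standard complex Gaussian vectors in $\C^n$, normalized by $\E g_jg_j^*=I$.

\section{Quadratic estimators: optimal variance}\label{sec:variance}

A \emph{quadratic estimator} draws $k$ probes and a real quadratic form from any joint law that does not depend on $\At$. It evaluates the form on the real coordinates of the $k$ responses. The form may be indefinite. The estimators of \cite{CSX26} and the sample of Theorem~\ref{thm:upper} are of this type.

\begin{Thm}[Variance lower bound]\label{thm:variance}
Let $r(\B)=r$. Every unbiased quadratic estimator $Y$ with $k$ probes over $\B$ satisfies
\[
 \sup_{\At\ne0}\frac{\operatorname{Var}(Y)}{\|\At\|_F^4}\ \ge\ \frac{2(1+1/r)^{d-1}}{kN_\B\,(1+1/n)^d}-1 .
\]
\end{Thm}
\begin{proof}
Put $q=kN_\B$. On single-slice tensors, $Y=\av^TM\av$ for a random real symmetric matrix $M$. By Lemma~\ref{lem:reduce}, the range of $M$ lies in the span of $q$ elements of $\TT_r$. Unbiasedness gives $\E\tr M=n^d$.

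For $S\subseteq[d]$, let $M_S$ be the partial trace of $M$ over the modes outside $S$. Let $\partial S$ be the number of $j<d$ for which exactly one of $j,j+1$ belongs to $S$. Fixing the bond indices at these positions writes an element of $\TT_r$ as a sum of $r^{\partial S}$ products of a tensor on $S$ with a tensor on its complement. Hence $M_S$ has rank at most $qr^{\partial S}$, and $\tr M_S^2\ge(\tr M)^2/(qr^{\partial S})$.

The matrix $\E(g_jg_j^*)^{\otimes2}$ is the identity plus the swap. For fixed $M$, it follows that
\[
 \E_\gv(\gv^*M\gv)^2=\sum_{S\subseteq[d]}\tr M_S^2
 \ge\frac{(\tr M)^2}{q}\sum_{S\subseteq[d]}r^{-\partial S}
 =\frac{2(1+1/r)^{d-1}}{q}(\tr M)^2 .
\]
The first equality is the partial-trace formula of \cite{MA26}, with the roles of the probe and the input exchanged.

Suppose that $\E_M(\av^TM\av)^2\le B\|\av\|^4$ for all real $\av$. The number $\gv^*M\gv$ is the sum of the values of the form at the real and imaginary parts of $\gv$. Minkowski's inequality therefore gives $\E_M(\gv^*M\gv)^2\le B\|\gv\|^4$. Now average over both $M$ and $\gv$, using $\E\|\gv\|^4=n^{2d}(1+1/n)^d$ and $\E(\tr M)^2\ge n^{2d}$.
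\end{proof}

For quaternions and $n\ge d$, the lower bound is at least $(3/2)^d/(9k)-1$. The ordinary mean of $k$ quaternion Gaussian samples has worst-case relative variance $((3/2)^d-1)/k$ \cite{CSX26}. A large variance does not by itself limit nonlinear or adaptive methods, to which we now turn.

\section{General spans: moments without conditioning}\label{sec:span}

Let $\Hs$ be a finite-dimensional complex Hilbert space. Let $\Ws$ be a nonempty Zariski-closed set in the Grassmannian of $\ell$-dimensional subspaces of $\Hs$, where $\ell\ge1$. A \emph{state} is a positive semidefinite operator of trace one.

\begin{Def}[Covered operators]
A positive semidefinite operator on $\Hs^{\otimes m}$ is $q$-covered if its range lies in a sum of at most $q$ subspaces $W_1^a\otimes\cdots\otimes W_m^a$ with all $W_j^a\in\Ws$.
\end{Def}

Nothing is assumed about the angles between these subspaces. Suppose that $\sigma$ is $q$-covered, $T\subseteq[m]$, and $B\succeq0$ acts on the factors outside $T$. Then
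\begin{equation}\label{eq:hereditary}
 \ran\tr_{T^c}[\sigma(I\otimes B)]\subseteq\sum_a\bigotimes_{j\in T}W_j^a ,
\end{equation}
because $\ran\sigma$ lies in the tensor product of the right-hand side with $\Hs^{\otimes T^c}$. In particular, marginals of $q$-covered states are $q$-covered.

\begin{Thm}[Moment bound for spans]\label{thm:span}
Let $0<p<1$, and let $u$ be a random vector in $\Hs$ with $0<\E\|u\|^{2p}<\infty$. Put $c=\max_{W\in\Ws}\E\|P_Wu\|^{2p}$. For every $\varepsilon>0$ there is $\delta>0$ such that, for all large $m$, every $e^{\delta m}$-covered state $\sigma$ on $\Hs^{\otimes m}$ satisfies
\[
 \E(\uv^*\sigma\uv)^p\le(c+\varepsilon)^m ,
\]
where $\uv$ is the tensor product of $m$ independent copies of $u$.
\end{Thm}

Compactness of $\Ws$ alone would not suffice. For the real lines in $\C^2$ and $u=(1,\mathrm i)/\sqrt2$, we have $c=2^{-p}$. Yet interpolation places $u^{\otimes m}$ in the span of $m+1$ real product vectors.

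The proof has three parts. First, the marginals of a covered state with weak correlations are nearly supported on members of $\Ws$. Second, measuring a small fraction of the factors makes correlations weak. Third, this measurement carries little information about $\uv$, so the resulting subspaces cannot be well aligned with its factors.

We write $\KL(\cdot\|\cdot)$ for classical or quantum relative entropy and $\MI(\cdot:\cdot)$ for mutual information. We use the following standard facts \cite{BLM13,Wil17}.
\begin{enumerate}
\item[(F1)] Relative entropy does not increase under completely positive trace-preserving maps, including measurements. Also, $\|\rho-\rho'\|_1^2\le2\KL(\rho\|\rho')$.
\item[(F2)] Mutual information obeys the chain rule and does not increase when a system is discarded. For a classical variable $\xi$ and a system $B$, one has $\MI(\xi:B)\le\log\dim B$.
\item[(F3)] If $x=\frac12\|\rho_{AB}-\rho_A\otimes\rho_B\|_1$, then $\MI(A:B)\le2x\log\dim A+(1+x)\log(1+x)-x\log x$. This is the Alicki--Fannes inequality in Winter's form \cite{Win16}. The bound is concave and increasing in $x$, and it does not involve $\dim B$.
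\item[(F4)] For laws $\nu,\gamma$ on a finite set, $\E_\nu f\le\log\E_\gamma e^f+\KL(\nu\|\gamma)$. If $\Lambda=(\Lambda_1,\dots,\Lambda_m)$ has law $\mu$ with marginals $\mu_j$, and $\Lambda_{-j}$ omits the $j$th coordinate, then
\[
 \sum_j\KL(\mu_j\|\gamma)\le\KL(\mu\|\gamma^{\otimes m})\le\sum_j\E\,\KL\big(\operatorname{law}(\Lambda_j\mid\Lambda_{-j})\,\|\,\gamma\big).
\]
\end{enumerate}

\subsection{An algebraic obstruction to weak correlation}

We first encode the family $\Ws$ as a rank defect. The construction is related to the vector-bundle flattenings of Landsberg and Ottaviani \cite{LO13}. The idea of multiplying such rank defects across tensor factors appears in \cite{CJZ18}.

\begin{Lem}[Rank certificate]\label{lem:cert}
For every $\eta>0$ there are a finite-dimensional Hilbert space $\Rs$, a completely positive trace-nonincreasing map $\Phi:\operatorname{End}(\Hs)\to\operatorname{End}(\Rs)$, and a constant $C_\eta$ with the following properties.
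\begin{enumerate}
\item If $\rho\succeq0$ has range in some $W\in\Ws$, then $\Phi(\rho)$ is singular.
\item Every $\rho\succeq0$ satisfies
$\displaystyle\min_{W\in\Ws}\tr(\rho P_{W^\perp})\le\eta\tr\rho+C_\eta\,\lambda_{\min}(\Phi(\rho))$.
\end{enumerate}
\end{Lem}
\begin{proof}
Represent $W$ by its Pl\"ucker vector $w\in\bigwedge^\ell\Hs$. Let $L_i(x,w)$ be the coordinates of $x\wedge w$. These bilinear forms all vanish exactly when $x\in W$. Let $\Rs_\nu$ be the space of forms of degree $\nu$ restricted to the cone over $\Ws$, with any inner product. For $\nu\ge1$, choose a basis $(f_s)$ of $\Rs_{\nu-1}$ and define
\[
 A_{is}:\Hs\to\Rs_\nu,\quad A_{is}x=L_i(x,\cdot)f_s,\qquad
 \Phi_\nu(\rho)=\sum_{i,s}A_{is}\rho A_{is}^* .
\]
The range of $\Phi_\nu(\rho)$ is the degree-$\nu$ part of the ideal generated by the linear forms $L_i(x,\cdot)$ with $x\in\ran\rho$.

If $\ran\rho\subseteq W\in\Ws$, all these forms vanish at $w$. Some element of $\Rs_\nu$ does not, so $\Phi_\nu(\rho)$ is singular. If $\ran\rho$ lies in no member of $\Ws$, the forms have no common zero on $\Ws$. By the projective Nullstellensatz, the ideal then contains $\Rs_\nu$ for all large $\nu$.

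The sets $O_\nu$ of states with $\Phi_\nu(\rho)\succ0$ are relatively open. They increase with $\nu$, since an ideal containing $\Rs_\nu$ contains $\Rs_{\nu+1}$. They cover the compact set of states with $\min_W\tr(\rho P_{W^\perp})\ge\eta$, so one $O_\nu$ contains this set. Let $\Phi$ be a trace-nonincreasing positive multiple of $\Phi_\nu$. On the compact set, $\lambda_{\min}(\Phi(\rho))\ge1/C_\eta$ for some $C_\eta$. This proves the second property for states, and homogeneity gives the general case.
\end{proof}

\begin{Lem}[Weighted rank bound]\label{lem:rank}
Let $\Phi_1,\dots,\Phi_t:\operatorname{End}(\Hs)\to\operatorname{End}(\Rs)$ be completely positive and trace-nonincreasing. Let $\omega$ be a state with range in $\sum_{a=1}^qU_1^a\otimes\cdots\otimes U_t^a$, where every $\Phi_j(P_{U_j^a})$ is singular. Then, for all states $\rho_1,\dots,\rho_t$ on $\Hs$,
\[
 \sum_{j=1}^t\lambda_{\min}(\Phi_j(\rho_j))\le\log q+\KL(\omega\,\|\,\rho_1\otimes\cdots\otimes\rho_t).
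\]
\end{Lem}
\begin{proof}
Extend $\Phi_j$ to the trace-preserving map $\Psi_j(\rho)=\Phi_j(\rho)\oplus(\tr\rho-\tr\Phi_j(\rho))$, with output space $\Rs\oplus\C$. Choose a nonzero null vector $\phi_j^a\in\Rs$ of $\Phi_j(P_{U_j^a})$, and let $H_j^a$ be its orthogonal complement in $\Rs\oplus\C$. Every Kraus operator of $\Psi_j$ maps $U_j^a$ into $H_j^a$. Thus $(\bigotimes_j\Psi_j)(\omega)$ has range in $H=\sum_aH^a$, where $H^a=\bigotimes_jH_j^a$.

Put $S=\bigotimes_j\Psi_j(\rho_j)$. Apply (F1) to $\bigotimes_j\Psi_j$ followed by the measurement $\{P_H,I-P_H\}$. This gives
\begin{equation}\label{eq:dpi}
 \KL(\omega\,\|\,\rho_1\otimes\cdots\otimes\rho_t)\ge-\log\tr(P_HS).
\end{equation}
Let $\Pi_x$ be the spectral projection of $S$ for the eigenvalues greater than $x$. Then
\begin{equation}\label{eq:layer}
 \tr(P_HS)=\int_0^\infty\tr(P_H\Pi_x)\,dx\le\int_0^\infty\dim(\Pi_xH)\,dx\le\sum_{a=1}^q\int_0^\infty\dim(\Pi_xH^a)\,dx .
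\end{equation}

Fix $a$. Take an orthonormal eigenbasis $(e_{j,i})_i$ of $\Psi_j(\rho_j)$ compatible with $\Rs\oplus\C$, with eigenvalues $s_{j,i}$. Among the indices at which $\phi_j^a$ has a nonzero coordinate, let $i_j^*$ have the smallest eigenvalue. Since $\phi_j^a\in\Rs$, we have $s_{j,i_j^*}\ge\lambda_{\min}(\Phi_j(\rho_j))$.

The hyperplane $H_j^a$ has a basis $f_{j,i}=e_{j,i}-\beta_{j,i}e_{j,i_j^*}$, $i\ne i_j^*$, in which $\beta_{j,i}=0$ whenever the $i$th coordinate of $\phi_j^a$ vanishes. Hence $f_{j,i}$ involves only eigenvalues at most $s_{j,i}$. It follows that $\Pi_x$ annihilates $\bigotimes_jf_{j,i_j}$ when $x\ge\prod_js_{j,i_j}$. Therefore
\[
 \int_0^\infty\dim(\Pi_xH^a)\,dx\le\prod_j\sum_{i\ne i_j^*}s_{j,i}=\prod_j(1-s_{j,i_j^*})\le\exp\Big(-\sum_j\lambda_{\min}(\Phi_j(\rho_j))\Big).
\]
Substitute this into \eqref{eq:layer} and \eqref{eq:dpi}.
\end{proof}

The sum of the $q$ subspaces enters only through subadditivity of dimension in \eqref{eq:layer}. This is why no condition number appears.

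\subsection{Reducing correlations by measurement}

The next lemma is a form of pinning, or correlation rounding \cite{Mon08,RT12}, whose quantum version is due to Brand\~ao and Harrow \cite{BH16}. We need it for sets of linear size.

Let $\widehat\Hs$ be a finite-dimensional Hilbert space. Fix an informationally complete measurement on it, that is, operators $M_1,\dots,M_N\succeq0$ that sum to $I$ and span $\operatorname{End}(\widehat\Hs)$. Suppose that some factors of a state $\Omega$ are measured, with joint outcome $\xi$. We write $\Omega_T^\xi$ for the conditional state of a set $T$ of unmeasured factors.

\begin{Lem}[Pinning]\label{lem:pin}
For every $\zeta\in(0,1/4)$ there is $\alpha\in(0,\zeta)$ such that the following holds for all large $m$, with $t=\lceil\alpha m\rceil$. For every state $\Omega$ on $\widehat\Hs^{\otimes m}$ there is a set $J\subset[m]$ with $|J|\le\zeta m$ and
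\[
 \E\,\KL\Big(\Omega_T^\xi\,\Big\|\,\bigotimes_{j\in T}\Omega_j^\xi\Big)\le\zeta t .
\]
Here $\xi$ is the outcome of measuring the factors in $J$, and $T$ is an independent uniform $t$-subset of $[m]\setminus J$.
\end{Lem}
\begin{proof}
Put $b=\lfloor\zeta m\rfloor$. Choose uniformly distinct indices $j_1,\dots,j_b$ and a disjoint set $T'$ of size $t-1$. Let $\xi_j$ be the outcome at factor $j$. For every such choice, (F2) gives
\[
 \sum_{l=1}^b\MI(\xi_{j_l}:T'\mid\xi_{j_1},\dots,\xi_{j_{l-1}})\le t\log\dim\widehat\Hs .
\]
Hence there are an index $l$ and a value $J$ of $\{j_1,\dots,j_{l-1}\}$ for which
\[
 \E\,\MI(\xi_j:T'\mid\xi)\le(t/b)\log\dim\widehat\Hs .
\]
Here $T=T'\cup\{j\}$ is a uniform $t$-subset of $[m]\setminus J$, and $j$ is uniform in $T$.

Informational completeness provides operators $B_x$ with $A=\sum_x\tr(M_xA)B_x$ for every $A$. Every operator $\Delta$ on the factors in $T$ therefore satisfies
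\[
 \Delta=\sum_xB_x\otimes\tr_j[(M_x\otimes I)\Delta],\qquad
 \|\Delta\|_1\le\max_x\|B_x\|_1\sum_x\big\|\tr_j[(M_x\otimes I)\Delta]\big\|_1 .
\]
Take $\Delta=\Omega_T^\xi-\Omega_j^\xi\otimes\Omega_{T'}^\xi$. The last sum is the trace norm of this difference after factor $j$ is measured. By Pinsker's inequality in (F1), $\E\|\Delta\|_1\le C\sqrt{t/b}$, where $C$ depends only on the measurement.

For large $m$ we have $t/b\le2\alpha/\zeta$. By (F3) and Jensen's inequality, a sufficiently small $\alpha$ gives $\E\,\MI(j:T\setminus\{j\}\mid\xi)\le\zeta$. Finally, the relative entropy in the statement equals $\sum_{j\in T}\MI(j:T\cap[j-1])$, evaluated in $\Omega^\xi_T$. This is at most $\sum_{j\in T}\MI(j:T\setminus\{j\})$.
\end{proof}

\subsection{Removing one factor}

Fix $0<p<1$, and let $\gamma$ be a probability law with finite support $\Ls$ on the positive definite operators on $\Hs$. Define
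\[
 h_W(\lambda)=\|P_W\lambda P_W\|_{\mathrm{op}},\qquad c_\gamma=\max_{W\in\Ws}\E_{\lambda\sim\gamma}h_W(\lambda)^p .
\]
For $\Lambda\in\Ls^m$ and $T\subseteq[m]$, write $\Lambda_T=\bigotimes_{j\in T}\Lambda_j$. Conditioning on $\Lambda_T$ means conditioning on all $\Lambda_j$ with $j\in T$. Given a state $\sigma$, put $Z=\tr(\sigma\Lambda_{[m]})$. Let $Z_{-j}$ be the same trace with $\Lambda_j$ replaced by $I$.

\begin{Lem}[Cost of one factor]\label{lem:cavity}
For every $\varepsilon>0$ there is $\delta>0$ such that, for all large $m$ and every $e^{\delta m}$-covered state $\sigma$, some $j\in[m]$ satisfies
\[
 \E_{\gamma^{\otimes m}}Z^p\le e^\varepsilon c_\gamma\,\E_{\gamma^{\otimes m}}Z_{-j}^p .
\]
\end{Lem}
\begin{proof}
Choose $\kappa\ge1$ with $\kappa^{-1}I\preceq\lambda\preceq\kappa I$ and $\gamma(\lambda)\ge1/\kappa$ for all $\lambda\in\Ls$. Let $\widehat\Hs=\C^\Ls\otimes\Hs$, and fix an informationally complete measurement on it with $N$ outcomes. We first choose a small $\eta$ and take $\Phi,C_\eta$ from Lemma~\ref{lem:cert}. We then choose a small $\zeta$ with $2\kappa^4C_\eta\zeta\le\eta$, take $\alpha$ from Lemma~\ref{lem:pin}, and set $\delta=\alpha\zeta$.

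\smallskip\noindent\textit{Step 1: change of measure.}
Let $\mu$ be the law on $\Ls^m$ proportional to $Z^p\gamma^{\otimes m}$. From now on, $\Lambda$ has law $\mu$. Put $R_j=Z/Z_{-j}\in[\kappa^{-1},\kappa]$. Let $Q_j$ be the $\gamma$-average of $R_j^p$ over $\Lambda_j$, with $\Lambda_{-j}$ fixed. The conditional law of $\Lambda_j$ given $\Lambda_{-j}$ has density $R_j^p/Q_j$ with respect to $\gamma$. Thus
\[
 D_j:=\E\,\KL\big(\operatorname{law}(\Lambda_j\mid\Lambda_{-j})\,\|\,\gamma\big)=p\,\E\log R_j-\E\log Q_j\le2\log\kappa .
\]
Jensen's inequality gives
\begin{equation}\label{eq:Delta}
 \Delta_j:=\log\frac{\E_{\gamma^{\otimes m}}Z^p}{\E_{\gamma^{\otimes m}}Z_{-j}^p}=-\log\E Q_j^{-1}\le\E\log Q_j=p\,\E\log R_j-D_j .
\end{equation}

\smallskip\noindent\textit{Step 2: pinning.}
Let $(e_\Lambda)$ be the standard basis of $(\C^\Ls)^{\otimes m}$. Apply Lemma~\ref{lem:pin} to the state
\[
 \Omega=\sum_{\Lambda\in\Ls^m}\mu(\Lambda)\;e_\Lambda e_\Lambda^*\otimes\frac{\Lambda_{[m]}^{1/2}\,\sigma\,\Lambda_{[m]}^{1/2}}{Z(\Lambda)}
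\]
on $\widehat\Hs^{\otimes m}$. This gives a set $J$ and an outcome $\xi$, jointly distributed with $\Lambda$. For $T$ disjoint from $J$, let $\omega_T$ be the state on $\Hs^{\otimes T}$ conditional on $(\Lambda,\xi)$. Explicitly,
\begin{equation}\label{eq:conditional}
 \Prob(\Lambda,\xi)\,\omega_T=\frac{\mu(\Lambda)}{Z(\Lambda)}\;\Lambda_T^{1/2}\,\tr_{T^c}[\sigma(I\otimes B)]\,\Lambda_T^{1/2}.
\end{equation}
Here $B=\Lambda_{T^c}^{1/2}(M\otimes I)\Lambda_{T^c}^{1/2}$, and $M\succeq0$ is the diagonal block, indexed by $(\Lambda_j)_{j\in J}$, of the measurement operator for $\xi$. In particular, $B$ does not depend on $\Lambda_T$.

The state $\Omega_T^\xi$ is block diagonal, with normalized blocks $\bar\omega_T=\E[\omega_T\mid\xi,\Lambda_T]$. The relative entropy of two block diagonal states is the relative entropy of their block weights plus the mean relative entropy of their blocks. Hence, for the random set $T$ of Lemma~\ref{lem:pin},
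\begin{equation}\label{eq:weak}
 \E\,\KL\Big(\bar\omega_T\,\Big\|\,\bigotimes_{j\in T}\bar\omega_{\{j\}}\Big)\le\zeta t .
\end{equation}

\smallskip\noindent\textit{Step 3: subspaces that depend only on $\xi$.}
For $j\notin J$, define
\[
 \theta_j=\Lambda_j^{-1/2}\omega_{\{j\}}\Lambda_j^{-1/2},\qquad
 \theta_j'=\E[\theta_j\mid\xi,\Lambda_j],\qquad \theta_j''=\E[\theta_j\mid\xi].
\]
Their traces lie in $[\kappa^{-1},\kappa]$. By \eqref{eq:hereditary} and \eqref{eq:conditional}, $\bar\omega_T$ has range in $\sum_a\bigotimes_{j\in T}\Lambda_j^{1/2}W_j^a$. For fixed $(T,\xi,\Lambda_T)$, apply Lemma~\ref{lem:rank} to $\bar\omega_T$ with
\[
 U_j^a=\Lambda_j^{1/2}W_j^a,\qquad \Phi_j(\rho)=\kappa^{-1}\Phi(\Lambda_j^{-1/2}\rho\Lambda_j^{-1/2}),\qquad\rho_j=\bar\omega_{\{j\}} .
\]
Note that $\Phi_j(\rho_j)=\kappa^{-1}\Phi(\theta_j')$. Taking expectations and using \eqref{eq:weak}, we obtain
\begin{equation}\label{eq:lmin}
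 \avg_{j\notin J}\E\,\lambda_{\min}(\Phi(\theta_j'))\le\kappa\,(\delta m/t+\zeta)\le2\kappa\zeta .
\end{equation}

By \eqref{eq:conditional} with $T=\{j\}$, the operator $\Prob(\Lambda,\xi)\theta_j$ depends on $\Lambda_j$ only through the scalar $\mu(\Lambda)/Z(\Lambda)$. This scalar is proportional to $\gamma^{\otimes m}(\Lambda)Z^{p-1}$, so changing $\Lambda_j$ changes it by a factor of at most $\kappa^3$. Consequently, the operators $\Theta(\lambda)=\E[\theta_j\mathbf 1_{\{\Lambda_j=\lambda\}}\mid\xi]$ satisfy $\Theta(\lambda')\preceq\kappa^3\Theta(\lambda)$ for all $\lambda,\lambda'\in\Ls$. Since $|\Ls|\le\kappa$,
\begin{equation}\label{eq:compare}
 \theta_j''=\sum_{\lambda'\in\Ls}\Theta(\lambda')\preceq\kappa^4\Theta(\Lambda_j)\preceq\kappa^4\theta_j' .
\end{equation}

Let $W_j\in\Ws$ minimize $\tr(\theta_j''P_{W^\perp})$. We choose it as a function of $\xi$ alone. Put $b_j=\tr(\theta_jP_{W_j^\perp})$, so that $\E b_j=\E\tr(\theta_j''P_{W_j^\perp})$. Lemma~\ref{lem:cert}, \eqref{eq:lmin}, and \eqref{eq:compare} give
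\begin{equation}\label{eq:leak}
 \avg_{j\notin J}\E b_j\le\kappa\eta+2\kappa^5C_\eta\zeta\le2\kappa\eta .
\end{equation}

\smallskip\noindent\textit{Step 4: bounding $R_j$.}
We have $\E[\tr\theta_j\mid\Lambda]=Z_{-j}/Z=1/R_j$. Jensen's inequality gives $\E\log R_j\le-\E\log\tr\theta_j$. Write $h_j=h_{W_j}(\Lambda_j)\ge\kappa^{-1}$. Inserting $I=P_{W_j}+P_{W_j^\perp}$ and using $h_j\tr\theta_j\ge\kappa^{-2}$, we find
\[
 1=\|\Lambda_j^{1/2}\theta_j^{1/2}\|_F\le\sqrt{h_j\tr\theta_j}+\sqrt{\kappa b_j}\le\sqrt{h_j\tr\theta_j}\,\Big(1+\kappa^{3/2}\sqrt{b_j}\Big).
\]
Thus $-\log\tr\theta_j\le\log h_j+2\kappa^{3/2}\sqrt{b_j}$. By \eqref{eq:leak},
\begin{equation}\label{eq:Rh}
 \avg_{j\notin J}\E\log R_j\le\avg_{j\notin J}\E\log h_j+3\kappa^2\sqrt\eta .
\end{equation}

\smallskip\noindent\textit{Step 5: the information carried by $\xi$.}
Conditionally on $\xi$, the subspace $W_j$ is fixed. Hence (F4) yields
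\[
 p\,\E\log h_j\le\log c_\gamma+\E\,\KL\big(\operatorname{law}(\Lambda_j\mid\xi)\,\|\,\gamma\big).
\]
The variable $\xi$ takes at most $N^{|J|}$ values. Using (F4) twice more,
\begin{align*}
 \sum_{j\notin J}\E\,\KL\big(\operatorname{law}(\Lambda_j\mid\xi)\,\|\,\gamma\big)
 &\le\E\,\KL\big(\operatorname{law}(\Lambda\mid\xi)\,\|\,\gamma^{\otimes m}\big)\\
 &=\KL(\mu\|\gamma^{\otimes m})+\MI(\Lambda:\xi)\le\sum_{j=1}^mD_j+|J|\log N .
\end{align*}
Combine these bounds with \eqref{eq:Delta} and \eqref{eq:Rh}. The terms $D_j$ with $j\notin J$ cancel, and $|J|/(m-|J|)\le2\zeta$. Therefore
\[
 \avg_{j\notin J}\Delta_j\le\log c_\gamma+3\kappa^2\sqrt\eta+2\zeta\,(2\log\kappa+\log N).
\]
The numbers $\kappa$ and $N$ do not depend on $\eta$ or $\zeta$. For small $\eta$ and $\zeta$, some $\Delta_j$ is thus at most $\log c_\gamma+\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:span}]
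Reweight the law of $u$ by $\|u\|^{2p}/\E\|u\|^{2p}$, and replace $u$ by $u/\|u\|$. This divides $c$ by $\E\|u\|^{2p}$ and the moment by the $m$th power of the same number. We may therefore assume $\|u\|=1$.

Fix $\tau\in(0,1)$. Round $u$ to a point $\tilde u$ of a finite net with $\|uu^*-\tilde u\tilde u^*\|_{\mathrm{op}}\le\tau$, and let $\gamma$ be the law of $\lambda=\tilde u\tilde u^*+\tau I$. Then $uu^*\preceq\lambda\preceq uu^*+2\tau I$, so
\[
 \E(\uv^*\sigma\uv)^p\le\E_{\gamma^{\otimes m}}Z^p,\qquad \tau^p\le c_\gamma\le c+(2\tau)^p .
\]
Let $\varepsilon'\in(0,1)$, take $\delta'$ from Lemma~\ref{lem:cavity} for $\varepsilon'$, and set $\delta=\varepsilon'\delta'$. The quantity $Z_{-j}$ is the quantity $Z$ for a marginal of $\sigma$. A marginal on $m'\ge\varepsilon'm$ factors is $e^{\delta'm'}$-covered. We may thus apply the lemma repeatedly until fewer than $\varepsilon'm$ factors remain. Each remaining factor contributes at most $3^p\le(3/\tau)^pc_\gamma$. Hence
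\[
 \E_{\gamma^{\otimes m}}Z^p\le\big(e^{\varepsilon'}(3/\tau)^{p\varepsilon'}c_\gamma\big)^m .
\]
Choose first $\tau$ and then $\varepsilon'$ sufficiently small.
\end{proof}

\section{Adaptive estimators: the sharp threshold}\label{sec:adaptive}

We apply Theorem~\ref{thm:span} to blocks of $L\ge2$ consecutive modes, with $\Hs=(\C^n)^{\otimes L}$. Let $X=(X_{j,i})_{j\in[L],\,i\in[n]}$ be a family in $M_r(\C)$. Each of the $r^2$ entries of $X_{1,i_1}\cdots X_{L,i_L}$ defines a tensor in $\Hs$. Let $W(X)$ be their span.

\begin{Lem}[Moments of one block]\label{lem:block}
Let $0<p<1$ and $u=g_1\otimes\cdots\otimes g_L$. For every $X$,
\[
 \E\|P_{W(X)}u\|^{2p}\le r^2L^{3r}\varrho_r(p)^L .
\]
\end{Lem}
\begin{proof}
We first show that every $v\in\TT_r$ of order $L$ satisfies
\begin{equation}\label{eq:oneTT}
 \E|\langle v,u\rangle|^{2p}\le\varrho_r(p)^L\|v\|^{2p}.
\end{equation}
The first unfolding of $v$ has rank at most $r$. Contracting the first mode with $g_1$ therefore gives a tensor of squared norm $\sum_{i=1}^rw_i|z_i|^2$. Here the $z_i$ are independent standard complex Gaussians, $w_i\ge0$, and $\sum_iw_i=\|v\|^2$. The $p$th moment of this sum is concave and symmetric in $w$. It is largest for equal weights, where it equals $\varrho_r(p)\|v\|^{2p}$. The contracted tensor again has TT rank at most $r$, so induction proves \eqref{eq:oneTT}.

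Next, we decompose a unit vector $v\in W(X)$ into tensor trains of norm at most one. For $0\le j<L$ and $0\le s\le r$, let $F_j^s$ be the span of the tensors defined by the entries in the first $s$ columns of $X_{j+1,i_{j+1}}\cdots X_{L,i_L}$. Then
\[
 F_0^r=W(X),\qquad F_{j-1}^s\subseteq\C^n\otimes F_j^s,\qquad\dim F_j^s-\dim F_j^{s-1}\le r .
\]
Let $\Pi_j^s$ act as the identity on the first $j$ modes and as the orthogonal projection onto $F_j^s\ominus F_j^{s-1}$ on the others. The inclusions give
\[
 v=\sum_{r\ge s_1\ge\cdots\ge s_{L-1}\ge1}\Pi_{L-1}^{s_{L-1}}\cdots\Pi_1^{s_1}v .
\]
There are at most $L^r$ terms, each of norm at most one. After $\Pi_j^{s_j}$ is applied, the $j$th unfolding has rank at most $r$. The later projections act only on modes beyond $j$ and preserve this bound. Each term therefore lies in $\TT_r$.

The inequality $|\sum_{l=1}^bz_l|^{2p}\le b^2\sum_{l=1}^b|z_l|^{2p}$ and \eqref{eq:oneTT} now give $\E|\langle v,u\rangle|^{2p}\le L^{3r}\varrho_r(p)^L$. Sum over an orthonormal basis of $W(X)$, using subadditivity of $t\mapsto t^p$.
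\end{proof}

\begin{Thm}[Sharp moments for spans of tensor trains]\label{thm:TT}
Fix $r,n\ge1$, $0<p<1$, and $\varepsilon>0$. There is $\delta>0$ such that, for all large $d$, every subspace $V\subseteq(\C^n)^{\otimes d}$ spanned by at most $e^{\delta d}$ elements of $\TT_r$ satisfies
\[
 \E\|P_V\gv\|^{2p}\le(\varrho_r(p)+\varepsilon)^d .
\]
\end{Thm}
\begin{proof}
Choose $L$ with $r^2L^{3r}\varrho_r(p)^L<(\varrho_r(p)+\varepsilon/2)^L$. Let $\ell$ be the maximal dimension of $W(X)$. On the dense Zariski-open set where it is attained, $X\mapsto W(X)$ is a morphism to the Grassmannian. Its image is constructible by Chevalley's theorem, so the Euclidean closure $\Ws$ of the image is Zariski closed. Every $W(X)$ lies in a member of $\Ws$: approximate $X$ by points of the open set and pass to a convergent subsequence of subspaces. By continuity, the bound of Lemma~\ref{lem:block} holds for every $W\in\Ws$.

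Put $m=\lceil d/L\rceil$, and tensor $V$ with a fixed unit vector in each of $mL-d$ additional modes. This changes the moment by the factor $\Gamma(1+p)^{mL-d}$, which is bounded away from zero. Each of the $q$ spanning tensors now lies in a product of $m$ spaces of the form $W(X)$. For $V\ne0$, the state $P_V/\dim V$ is thus $q$-covered. For small $\delta$ and large $d$, Theorem~\ref{thm:span} gives
\[
 \E\|P_V\gv\|^{2p}\le C_L\,q^p\,(\varrho_r(p)+\varepsilon/2)^{mL}.
\]
After decreasing $\delta$, the right-hand side is at most $(\varrho_r(p)+\varepsilon)^d$ for large $d$.
\end{proof}

The base $\varrho_r(p)$ cannot be lowered when $n\ge r^2$. Indeed, let the nonzero $X_{j,i}$ be the $r^2$ matrix units. The line spanned by one entry of their product has moment $\Gamma(1+p)\varrho_r(p)^{d-1}$.

Adaptivity is handled by a standard stopping argument.

\begin{Lem}[Adaptive Gaussian measurements]\label{lem:adapt}
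Consider a deterministic algorithm that makes a bounded number of adaptive real linear measurements of a vector. Let $\bv$ be a standard real Gaussian vector, and let $U$ be the span of the measurement vectors used on input $\bv$. For every fixed $\sv$ and $\eta>0$, the outputs on inputs $\bv$ and $\bv+\sv$ have total variation distance at most
\[
 \eta+\Prob\{\|P_U\sv\|>\eta\}.
\]
\end{Lem}
\begin{proof}
Orthonormalize the measurement vectors as they arrive, obtaining $v_1,v_2,\dots$. For a redundant or unused measurement, put $v_i=0$ and record an independent standard normal answer. On input $\bv+\sv$, the $i$th answer is conditionally $\mathsf N(\langle v_i,\sv\rangle,1)$, by rotational invariance. Denote the law of the answers by $\nu_\sv$.

Let $\tilde\nu$ be the law obtained by setting the conditional mean to zero from the first $i$ with $\sum_{l\le i}\langle v_l,\sv\rangle^2>\eta^2$ onward. The chain rule gives $\KL(\tilde\nu\|\nu_0)\le\eta^2/2$, so $\tilde\nu$ and $\nu_0$ are within distance $\eta/2$. The densities of $\tilde\nu$ and $\nu_\sv$ agree outside the event $\mathcal E=\{\sum_l\langle v_l,\sv\rangle^2>\eta^2\}$. Their distance is therefore at most $\tilde\nu(\mathcal E)\le\nu_0(\mathcal E)+\eta/2$. Finally, $\nu_0(\mathcal E)=\Prob\{\|P_U\sv\|>\eta\}$.
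\end{proof}

We can now prove the main result. The hard instance is that of \cite{MSW25}, except that we plant the real part of a complex product vector.

\begin{Thm}[Sharp accuracy threshold]\label{thm:main}
Let $\B$ have degree $r$, and let $K\ge1$.
\begin{enumerate}
\item If $K>K_r$, then for all large $d$ and all mode sizes, $d+1$ nonadaptive probes over $\B$ achieve accuracy $K^d$.
\item If $K<K_r/K_n$, there is $\delta=\delta(r,n,K)>0$ such that, for all large $d$ and all $n_0\ge1$, every adaptive randomized algorithm with accuracy $K^d$ on $\R^{n_0\times n\times\cdots\times n}$ uses more than $e^{\delta d}$ probes over $\B$.
\end{enumerate}
The hypothesis of the second part holds for every $K<K_r$ once $n$ is large enough.
\end{Thm}
\begin{proof}
The first part follows from Theorem~\ref{thm:upper}. For the second, note that $n\ge2$, and choose $\vartheta$ with $KK_n<\vartheta<K_r$. Since $(\log\varrho_r)'(0)=-\log K_r$, there are $p\in(0,1)$ and $\varepsilon>0$ with
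\begin{equation}\label{eq:choice}
 \vartheta^p(\varrho_r(p)+\varepsilon)<1 .
\end{equation}
Let $2\delta$ be the constant of Theorem~\ref{thm:TT}. Suppose that an algorithm with accuracy $K^d$ uses at most $e^{\delta d}$ probes. Let $\bv$ be a standard real Gaussian vector in $(\R^n)^{\otimes d}$, independent of $\gv$. Consider the single-slice inputs
\[
 \av_0=\bv,\qquad\av_1=\bv+\sv,\qquad\text{where }\sv=\vartheta^{d/2}\Real\gv .
\]

We first compare their norms. The law of large numbers gives $d^{-1}\log\|\gv\|^2\to\log(n/K_n)$ in probability. The argument $\varphi$ of $\gv^T\gv$ is uniform, and
\[
 \|\Real\gv\|^2=\tfrac12\big(\|\gv\|^2+\Real(\gv^T\gv)\big)\ge\tfrac12\|\gv\|^2(1-|\cos\varphi|).
\]
Since $\vartheta/K_n>K$, with probability tending to one we have
\[
 \|\av_0\|^2\le2n^d,\qquad\|\av_1\|^2>2K^dn^d .
\]
The event $\{\widehat Y\le2K^dn^d\}$ thus has probability at least $2/3-o(1)$ on input $\av_0$, and at most $1/3+o(1)$ on input $\av_1$.

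Now fix the random seed of the algorithm. By Lemma~\ref{lem:reduce}, the span $U$ of its measurement vectors on input $\bv$ lies in a space $V$ spanned by $N_\B e^{\delta d}\le e^{2\delta d}$ elements of $\TT_r$. This space depends on $\bv$ and the seed, but not on $\gv$. As $U$ is real, $\|P_U\Real\gv\|\le\|P_U\gv\|\le\|P_V\gv\|$. Markov's inequality and Theorem~\ref{thm:TT} give
\[
 \Prob\{\|P_U\sv\|>1/10\}\le10^{2p}\big[\vartheta^p(\varrho_r(p)+\varepsilon)\big]^d ,
\]
which tends to zero by \eqref{eq:choice}. Apply Lemma~\ref{lem:adapt} with $\eta=1/10$, and average over $\gv$ and the seed. The two output laws are within distance $1/10+o(1)$. This contradicts the gap $1/3-o(1)$ found above.
\end{proof}

For $r=1$, the threshold is exactly $K_1/K_n$ at every fixed $n\ge2$. To see this, rescale each complex Gaussian probe vector to have length $\sqrt n$. Its direction and its original length are independent, so the proof of Proposition~\ref{prop:gauss} applies with $\varrho_1(p)/\varrho_n(p)$ in place of $\varrho_1(p)$. The argument of Theorem~\ref{thm:upper} then gives accuracy $e^{O(\sqrt d)}(K_1/K_n)^d$.

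\begin{Cor}[Strict hierarchy of probe algebras]\label{cor:hierarchy}
The following statements hold for all large $d$.
\begin{enumerate}
\item Fix $n\ge2$. One quaternion Gaussian probe achieves accuracy $(4/3)^d$. Over any fixed commutative algebra, this accuracy requires $e^{\Omega(d)}$ adaptive probes.
\item Fix $r\ge1$, $K\in(K_{r+1},K_r)$, and $n$ with $K_n<K_r/K$. One Gaussian probe over $M_{r+1}(\C)$ achieves accuracy $K^d$. With real or complex TT vectors of rank at most $r$, this accuracy requires $e^{\Omega(d)}$ adaptive contractions.
\end{enumerate}
\end{Cor}
\begin{proof}
Apply Theorems~\ref{thm:upper} and~\ref{thm:main}. For the first statement, $K_2<4/3<e/2=K_1/K_2\le K_1/K_n$. For the second, a contraction with an element of $\TT_r$ is determined by one probe over $M_r(\C)$.
\end{proof}

The first statement complements the pooling explanation of \cite{CSX26}. Pooling describes the law of the quaternion sample on a rank-one tensor. To obtain the same accuracy on arbitrary tensors from subexponentially many contractions, however, a noncommutative algebra is necessary.

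\section{Conclusion}\label{sec:conclusion}

At the exponential scale, the value of a probe algebra for Frobenius-norm estimation is determined by its degree $r$. For large mode sizes, the best accuracy base with subexponentially many adaptive probes is $re^{-\psi(r)}$, and the best variance base of a quadratic estimator is $1+1/r$. One Gaussian sample attains both. In particular, the quaternion sample of \cite{CSX26} is optimal in both senses among methods over all algebras of degree two.

Three questions remain open here. Our exponent $\delta$ comes from a compactness argument, and we do not determine the exact exponential cost below the threshold. For $r\ge2$ and fixed $n$, we locate the threshold only between $K_r/K_n$ and $K_r$, which differ by a factor $1+O(1/n)$. Finally, Lemma~\ref{lem:interp} uses exact arithmetic. Algebras of equal degree may differ at limited precision, although the adaptive lower bound holds at every precision.

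\end{document}
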